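# How Many Random Heads Replace a Trained One? A Sharp Threshold for the Interplay of Attention Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiberi, Mignacco, Irie and Sompolinsky showed that a network with $L$ attention layers, $H$ heads per layer and fixed query and key weights learns by combining its $H^L$ attention paths. Their model is linear in each layer of value weights and computes attention from the bare input. We determine how far this mechanism can go when the fixed query-key matrices are Gaussian and the input is a fixed configuration of tokens, randomly oriented in $\mathbb R^d$. At fixed depth and $H\ge d$, we prove that no width and no value weights can explain, in expectation, more than a fraction $O(H^L/d^{L+1})$ of what linear regression leaves unexplained. This holds for every target independent of the heads. Hence $d^{1+1/L}$ heads per layer are needed, where counting paths suggests $d^{2/L}$. At arbitrary depth, order $d$ heads in total are needed. For centered equiangular tokens the fixed-depth bound is attained, and above the threshold an explicit network of width $d$ reproduces a random linear attention head. For $L\ge2$ and $H$ polynomially but only slightly above the threshold, posterior samples at width $d$ learn this head from $o(d^4)$ examples. The Gaussian process limit at the same fixed temperature fails with $o(d^{L+2})$ examples.

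## 1 Introduction

The query and key weights of a transformer [2] decide which tokens interact. Their learning is hard to analyze, and several theories keep them fixed. Tiberi et al. [1] did so for a deep multi-head model. They expressed its Bayesian predictor through a weighted sum of kernels, one for each pair of *attention paths*, and found that the weights of this sum adapt to the task at finite width. In their experiments the fixed query and key weights already contain information about the task, because they are pretrained or partly designed by hand.

The most ambitious improvement of that picture would dispense with this information. A network with $HL$ heads has $H^L$ paths, while a head acting on $d$-dimensional tokens has only $d^2$ parameters. One might hope that random heads suffice once $H^L\gtrsim d^2$, and therefore that two heads per layer suffice at logarithmic depth.

The closest earlier results concern a single layer. Fu et al. [3] proved approximation bounds of order $d^2/H$ for Gaussian frozen heads, and dimension counting gives lower bounds for such random feature models [9, 10]. To our knowledge, no bound that determines the effect of depth was known. Appendix I discusses further related work.

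Our main contributions, all for the model of [1] with Gaussian heads and randomly oriented tokens, are the following:

- We prove that at fixed depth the network gains asymptotically nothing over linear regression when $H=o(d^{1+1/L})$. At any depth, the same holds when $HL\le cd$, although the number of paths can then be exponential in $d$.
- For centered equiangular tokens, we show that the first bound is sharp up to constants. For linear attention targets, the second is sharp up to a factor $\log d$.
- For the same tokens, we show that $d^{1+\epsilon}$ heads per layer reproduce a random softmax head to any fixed accuracy at bounded depth. No fixed polynomial number of heads reaches every accuracy in one layer.
- In the same setting, we prove a separation in sample size between finite width and the Gaussian process (GP) limit, with an exponent that grows with the depth.

## 2 Model

The input is a matrix $x\in\mathbb R^{d\times T}$ of $T\ge2$ tokens. The network of [1], at width $N$, is

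$$x^{(1)}=\frac{V^{(0)}x}{\sqrt d},\qquad x^{(\ell+1)}=\frac1{\sqrt{NH}}\sum_{h=1}^HV^{(\ell)h}x^{(\ell)}\Omega^{(\ell)h},\qquad f=\frac{a\,x^{(L+1)}e}{\sqrt N}.$$

The vector $e\in\mathbb R^T$ selects one token or averages over tokens. The attention matrices are

$$\Omega^{(\ell)h}=\operatorname{softmax}\big(\beta\,x^\top W^{(\ell)h}x/d\big),$$

with $\beta>0$ and the softmax applied to each column. The query-key matrices $W^{(\ell)h}\in\mathbb R^{d\times d}$ are frozen and have independent $\mathcal N(0,1)$ entries. Gaussian query-key matrices are also used in [3], and for the random heads in the hidden Markov experiment of [1].

**Attention paths formulation.** For a path $\pi=(h_1,\dots,h_L)$, let

$$\xi^\pi=x\,\Omega^{(1)h_1}\cdots\Omega^{(L)h_L}e,\qquad \mathcal F=\Big\{\sum_\pi w_\pi^\top\xi^\pi:\ w_\pi\in\mathbb R^d\Big\}.$$

Every network output belongs to the linear space $\mathcal F$. Conversely, width $H^L$ realizes all of $\mathcal F$, by assigning one hidden coordinate to each partial path. The space $\mathcal F$ also contains the posterior mean for any training set, and the kernel predictor of [1] for any order parameter $U$.

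**Input distribution.** We take $x=\sqrt d\,QR$. Here $R\in\mathbb R^{n\times T}$ is a fixed matrix of rank $n$, and $Q\in\mathbb R^{d\times n}$ is a uniformly random orthonormal frame. Thus the tokens form an arbitrary fixed configuration in a random orientation.

The constructions use *simplex inputs*, for which

$$n=T-1,\qquad R^\top R=I_\circ:=I-\mathbf 1\mathbf 1^\top/T.$$

These are orthogonal tokens from which the mean token has been subtracted.

## 3 Theory

### 3.1 Statement of theoretical results

**Definitions.** Norms and distances between functions refer to $L^2$ of the input distribution, and $\Pi_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$. The space of linear functions of $x$ is $\mathcal F_0$. We set

$$\eta=H^L/d^{L+1}.$$

A *teacher head* consists of a fixed unit vector $v$ and an independent standard Gaussian matrix $W^*$. It defines two targets,

$$g_{\rm soft}=v^\top x\operatorname{softmax}(\beta x^\top W^*x/d)\,e,\qquad g_{\rm lin}=v^\top x\,(x^\top W^*x/d)\,e.$$

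For simplex inputs, both have mean squared norm equal to a positive constant.

**Assumptions.** We fix $T,R,\beta$ and take $d$ large. The depth is fixed unless stated otherwise. Constants $c,C>0$ may depend on the fixed quantities. Results 2–4 assume simplex inputs and readout from a single token.

**Result 1 (lower bound).** *Let $g\in L^2$ be any target that does not depend on the frozen heads.*

*(a) For $H\ge d$,*

$$\mathbb E\operatorname{dist}(g,\mathcal F)^2\ge(1-C\eta)\operatorname{dist}(g,\mathcal F_0)^2.$$

*For $H<d$, the same holds with $1/d$ in place of $\eta$.*

*(b) For any $H,L$ with $HL\le d/(12n^2)$, the same holds with $d^{-1/2}$ in place of $\eta$, and $C$ depends only on $n$.*

**Result 2 (sharpness).** *(a) For $H\ge d$ and $g\in\{g_{\rm lin},g_{\rm soft}\}$,*

$$c\min\{1,\eta\}\le\mathbb E\|\Pi_{\mathcal F}g\|^2\le C\min\{1,\eta\}.$$

*(b) Let $\kappa>0$ be the constant in Eq. (5), and put $\theta=T^2d/(\kappa^2H)$. Take $N=d$ and*

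$$V^{(\ell)h}=\frac{\sqrt{d/H}}{\kappa}W^{(\ell)h},\qquad V^{(0)}=\sqrt d\,A,\qquad a=\sqrt d\,v^\top,\tag{1}$$

*where $A=W^*$ for even $L$ and $A=W^{*\top}$ for odd $L$. If $\theta\le1/2$ and $L\le d$, the output $f^\circ$ satisfies*

$$\mathbb E\|f^\circ-g_{\rm lin}\|^2\le C(\theta+d\,\theta^L),$$

*with $C$ independent of $L$.*

**Result 3 (softmax heads).** *There are constants $\delta_k>0$, decreasing to zero as $k\to\infty$, such that for each $k\ge1$:*

*(a) If $r\ge2$ is even, $L>2kr$ and $H/d^{1+1/r}\to\infty$, then $\mathbb E\operatorname{dist}(g_{\rm soft},\mathcal F)^2\le\delta_k+o(1)$.*

*(b) If $H^L\le d^{k-1}$, then $\mathbb E\operatorname{dist}(g_{\rm soft},\mathcal F)^2\ge\delta_k-o(1)$.*

**Derivation.** See Appendices B–D.

The difficulty in Result 1(a) is that the value weights may be arbitrarily large and may depend on all the heads. Small correlations between the target and individual paths are therefore not enough. We must rule out cancellations between paths, and their Gram matrix is badly conditioned when $H\gg d$. We change basis by subtracting from each product of heads its linear component, and those of its sub-products. In the new basis, the Gram matrix is close to the identity throughout the range $\eta\ll1$. Rotational symmetry then bounds the total correlation with any target.

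### 3.2 Results interpretation

**Paths are not independent heads.** The linear teachers span a space of dimension of order $d^3$, and $\dim\mathcal F\le dH^L$. Counting dimensions therefore requires only $H^L\gtrsim d^2$. The true condition is $H^L\gtrsim d^{L+1}$, so each additional layer contributes a factor $H/d$ and not a factor $H$. In the limit studied in [1], where $H$ and $L$ stay fixed, a network made only of random heads gains $O(1/d)$ over linear regression.

**Their interplay is still useful.** Depth lowers the threshold from $d^2$ toward $d$. In Eq. (1), each value matrix is a copy of its own query-key matrix. A layer then applies a noisy version of a low-rank operator determined by the tokens, and successive layers perform a power iteration. The noise occupies about $d$ directions and shrinks by a factor $\theta$ per layer, which explains the term $d\theta^L$.

Taking $L=\lceil\log_2d\rceil+1$ gives error $\epsilon$ with $O(\epsilon^{-1}d\log d)$ heads in total. This is within a logarithm of Result 1(b).

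## 4 Application: learning a teacher head

The previous results concern what the network can express. We now ask what it learns. Draw $P$ independent inputs with labels $y^\mu=g_{\rm lin}(x^\mu)$. As in [1], the posterior over the trainable weights $\Theta$ at temperature $\mathcal T$ is

$$p(\Theta)\propto\exp\Big\{-\frac1{2\mathcal T}\sum_\mu\big(f(x^\mu)-y^\mu\big)^2-\frac12\|\Theta\|^2\Big\}.$$

Its GP limit, $N\to\infty$, has order parameter $U=I$. The predictor in that limit is $\hat f(x)=\sum_\mu K(x,x^\mu)[(K+\mathcal TI)^{-1}Y]_\mu$, where $Y$ is the vector of labels and

$$K(x,x')=\frac1{dH^L}\sum_\pi\xi^\pi(x)^\top\xi^\pi(x').$$

**Result 4 (finite width against the GP limit).** *Let $L\ge2$ and $H=\lfloor d^\gamma\rfloor$, with $1+\frac1L<\gamma<1+\frac1{L-1}$.*

*(a) Let $N=d$, fix $\mathcal T>0$, and suppose $P/(d^{2+\gamma}\log d)\to\infty$. For a posterior sample $f$ and a fresh input $x$, we have $f(x)-g_{\rm lin}(x)\to0$ in probability. The same holds for the posterior median of $f(x)$.*

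*(b) Suppose either that $\mathcal T>0$ is fixed and $P=o(d^{L+2})$, or that $\mathcal T\ge0$ is any deterministic sequence and $P\le d^{L/2+1}$. Then $\langle\hat f,g_{\rm lin}\rangle\to0$ in probability, and $\|\hat f\|$ is bounded in probability. In particular, $\hat f(x)-g_{\rm lin}(x)$ does not tend to zero in probability.*

The proof is in Appendix E. In the GP limit the posterior median equals $\hat f$, so the two parts compare the same estimator. The exponent in (a) tends to $3$ as $L$ grows, while both exponents in (b) diverge.

## 5 Conclusion and Discussion

**Conclusion.** In the model of [1], combining attention paths can substitute for learning the query and key weights. For simplex inputs, the price is $d^{1+1/L}$ random heads per layer for a linear teacher head. Below this order no value weights improve on linear regression. Slightly above it, finite width can save an arbitrarily large power of $d$ in sample size, if the depth is large enough.

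**Limitations and Outlook.** The lower bounds assume that all heads are full-rank Gaussian. They do not cover designed or pretrained heads. They also rely on attention being computed from the bare input, since in a standard transformer earlier trainable layers can modify the logits. The matching constructions assume simplex inputs. Result 4(a) concerns posterior samples and medians, and says nothing about the posterior mean or the cost of sampling. We have not determined the optimal depth in Result 3(a), or whether the logarithm in the total head count is necessary.

# Appendices

# Part I. Further discussion on related theory works

The decomposition into paths appears in [6]. The analysis in [1] builds on kernel renormalization [7], for which rigorous finite-width representations are given in [8]. Transformers with frozen attention weights are studied in [4, 5], where trainable representations feed the attention. A single layer of random heads is analyzed in [3, 12]. Amsel et al. [11] use a second layer to take a majority vote among random rank-one heads. None of these works gives a threshold in the number of random heads as a function of depth. Our proofs of Result 1(a) for $L=1$ and of Result 3(b) are dimension arguments of the kind used in [9, 10].

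Several techniques are borrowed. Eq. (1) implements spectral initialization, familiar from phase retrieval [13]. Result 1(a) is related in spirit to low-degree lower bounds for estimation [14], but here the coefficients may depend on the sensing matrices without any degree restriction. Our change of basis is a matrix version of Appell polynomials and resembles the factorization of moment matrices in [15]. Bounding eigenvalues through multiplicities follows [16]. Iterated matrix inequalities are developed in [17], and the decoupling of Gram matrices follows [18].

# Part II. Theory

## A Definitions and preliminary lemmas

For a random matrix or operator, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, where $\|X\|$ is the operator norm. Constants may depend on $q$. Put

$$\mathbf x=\sqrt d\operatorname{vec}Q,\qquad z_i=Q^\top W_iQ,\qquad \omega(z)=\operatorname{softmax}(\beta R^\top zR),$$

where $i$ ranges over heads. Then $\mathbb E\,\mathbf x\mathbf x^\top=I$ and $\Omega^i=\omega(z_i)$. Given $Q$, the $z_i$ are independent standard Gaussian $n\times n$ matrices. Every function in $\mathcal F$ is odd in $x$.

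For two independent inputs, let $\rho=Q^\top Q'$, so that $\mathbf x\cdot\mathbf x'=d\operatorname{tr}\rho$. The matrix $\rho$ has density proportional to $\det(I-\rho^\top\rho)^{(d-2n-1)/2}$ on $\{\|\rho\|<1\}$ [19]. In particular, $\mathbb E\|\rho\|^k\le Cd^{-k/2}$.

Given the two inputs, $z_i$ and $z_i'$ have cross-covariance $\rho\otimes\rho$. If $F$ has no Hermite component of degree below $k$, the standard contraction bound on Wiener chaos [20] gives

$$|\mathbb E\,F(z)\tilde F(z')|\le\|\rho\|^{2k}\|F\|_{L^2}\|\tilde F\|_{L^2}.\tag{2}$$

**Lemma 1.** *Let $\mathcal K$ be a positive Hilbert–Schmidt operator on $L^2$ that commutes with rotations of the input. Suppose its range consists of odd functions orthogonal to $\mathcal F_0$. Then $\|\mathcal K\|\le Cd^{-3/2}\|\mathcal K\|_{\rm HS}$ and $\|\mathcal K\|\le Cd^{-3}\operatorname{tr}\mathcal K$.*

*Proof.* For $d>2n$, the $SO(d)$-isotypic components of $L^2$ are indexed by partitions $\lambda$ with at most $n$ parts. The component $\lambda$ consists of homogeneous polynomials of degree $|\lambda|$ in $Q$ [21]. The component $\lambda=(1)$ is $\mathcal F_0$.

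Each eigenspace with a nonzero eigenvalue therefore contains an irreducible representation with $|\lambda|\ge3$ odd. For large $d$, the difference $\lambda-(1,1,1,0,\dots)$ is a sum of positive roots. Hence the dominant vector $(1,1,1,0,\dots)$ is a weight of this representation. Its Weyl orbit has $8\binom{\lfloor d/2\rfloor}{3}$ elements, so every nonzero eigenvalue has multiplicity at least $cd^3$. ∎

**Lemma 2.** *Let $\psi_1,\dots,\psi_m$ be fixed bounded functions with Gaussian mean zero. For distinct heads and every fixed $q\ge2$,*

$$\Big\|\mathbb E_x\Big[\mathbf x\mathbf x^\top\prod_{i=1}^m\psi_i(z_i)\Big]\Big\|_q\le Cd^{-m/2}.$$

*The same holds for linear $\psi_i$.*

*Proof.* Expand $F=\prod_i\psi_i=\sum_{j\ge m}F_j$ by Hermite degree. Put $B=\mathbb E_x[\mathbf x\mathbf x^\top F]$ and $B_j=\mathbb E_x[\mathbf x\mathbf x^\top F_j]$. We first show that $\|B_j\|_q\le C_jd^{-j/2}$.

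The function $F_j$ is a fixed linear combination of Wick monomials ${:}\prod_{u\le j}(z_{i_u})_{s_ut_u}{:}$. Write $W_i=j^{-1/2}\sum_{u\le j}W_i^u$ with independent Gaussian copies $W_i^u$. The monomial equals

$$j^{j/2}\,\mathbb E\Big[\prod_{u\le j}(Q^\top W^u_{i_u}Q)_{s_ut_u}\,\Big|\,Q,W\Big].$$

By Jensen's inequality, it suffices to bound

$$d\,\mathbb E_Q\Big[Q_sQ_t^\top\prod_{u\le j}Q_{s_u}^\top W^uQ_{t_u}\Big],$$

where the $Q_s$ are columns of $Q$ and the $W^u$ are independent standard Gaussian matrices.

By the Weingarten formula [22], the mean of a tensor product of $2j+2$ columns is a linear combination of pairing tensors with coefficients $O(d^{-j-1})$. Each pairing produces a word in the $W^u$ and their transposes, multiplied by traces of nonempty words. Each $W^u$ occurs exactly once.

A word of length $k$ has $\|\cdot\|_q\le Cd^{k/2}$. Its trace has second moment $d^k$, and so obeys the same bound by hypercontractivity. Hölder's inequality gives $\|B_j\|_q\le C_jd^{-j/2}$. This already settles the linear case.

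For bounded $\psi_i$, let $B_>=B-\sum_{j\le j_0}B_j$. Eq. (2) gives

$$\mathbb E\|B_>\|_F^2\le Cd^2\,\mathbb E\|\rho\|^{2j_0+2}\le Cd^{1-j_0}.$$

Since $\|B\|\le\sup|F|$, all moments of $\|B_>\|$ are bounded. Cauchy–Schwarz then yields $\mathbb E\|B_>\|^q\le Cd^{(1-j_0)/2}$. Choose $j_0\ge mq+1$. ∎

**Lemma 3.** *Let $Y$ be a bounded positive semidefinite matrix function of $k$ heads, of dimension at most $d^C$. It may also depend on independent side variables. Let each of the $k$ heads range over its own family of at most $H$ independent copies, and sum $Y$ over all choices. For fixed $q\ge1$,*

$$\Big\|\sum Y\Big\|_q\le C\sum_{J\subseteq[k]}H^{|J|}\big(H^{1/q}\log d\big)^{k-|J|}\,\|\mathbb E_JY\|_q,$$

*where $\mathbb E_J$ averages over the heads in $J$.*

*Proof.* For independent positive semidefinite matrices of dimension $D\ge3$, Theorem A.1 of [23] gives

$$\Big\|\sum_hY_h\Big\|_q\le2\Big\|\sum_h\mathbb EY_h\Big\|+C(q+\log D)\Big(\mathbb E\max_h\|Y_h\|^q\Big)^{1/q}.$$

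Apply this to the first index, conditionally on everything else, and bound the maximum by a sum. Then induct on $k$ in both resulting terms. ∎

## B Derivation of the lower bound at fixed depth

### B.1 Change of basis

Choose an orthonormal basis $\phi_1,\dots,\phi_p$ for the span of the centered entries of $\omega$. These functions are bounded, and $p\le T^2$.

Let $S$ denote a set of heads from distinct layers, each carrying a label in $[p]$. Let $\phi_S$ be the product of the corresponding basis functions. Define

$$\Phi_S:\mathbb R^{nd}\to L^2,\qquad \Phi_Sw=\phi_S\,\mathbf x^\top w.$$

The ranges of these maps span a space $\mathcal V\supseteq\mathcal F+\mathcal F_0$. The map $\Phi_\emptyset$ is an isometry onto $\mathcal F_0$.

Put $B_S=\Phi_\emptyset^*\Phi_S=\mathbb E_x[\mathbf x\mathbf x^\top\phi_S]$, so that $B_\emptyset=I$. Define matrices $D_S$ recursively, and new maps $\Psi_S$, by

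$$D_\emptyset=I,\qquad\sum_{J\subseteq S}B_JD_{S\setminus J}=0\quad(S\ne\emptyset),\qquad\Psi_S=\sum_{J\subseteq S}\Phi_JD_{S\setminus J}.\tag{3}$$

The change of basis is triangular, so the ranges of the $\Psi_S$ also span $\mathcal V$. The matrices $B_S$ and $D_S$ depend only on the heads in $S$. By Lemma 2 and induction,

$$\|B_S\|_q+\|D_S\|_q\le Cd^{-|S|/2}.\tag{4}$$

**Lemma 4.** *(i) Let $\Delta$ count the heads belonging to exactly one of $S,S'$, ignoring labels. Then*

$$\|\Psi_S^*\Psi_{S'}-1_{S=S'}I\|_q\le Cd^{-\max(1,\Delta)/2}.$$

*(ii) For every nonempty $S_1\subseteq S$,*

$$\|\mathbb E_{S_1}\Psi_S\Psi_S^*\|_q\le Cd^{-|S_1|-1}.$$

*Proof.* (i) In $\Phi_J^*\Phi_{J'}=\mathbb E_x[\mathbf x\mathbf x^\top\phi_J\phi_{J'}]$, split the factor of each shared head into its mean and a centered part. Lemma 2 gives the claim with $\Phi$ in place of $\Psi$.

Now expand by Eq. (3). In the term $D_{S\setminus J}^\top\Phi_J^*\Phi_{J'}D_{S'\setminus J'}$, each of the $\Delta$ unshared heads contributes $d^{-1/2}$ through one of the three factors. If $\Delta=0$, every term except $(J,J')=(S,S')$ contains a factor $D$ with a nonempty index. The claim follows from Eq. (4) and Hölder's inequality.

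(ii) Put $\Phi_J^\perp=\Phi_J-\Phi_\emptyset B_J$. For $J\ne\emptyset$, the operator $\mathbb E\,\Phi_J\Phi_J^*$ has kernel $(\mathbf x\cdot\mathbf x')\,\mathbb E[\phi_J\phi'_J]$. By Eq. (2), this is at most $nd\|\rho\|^{2|J|+1}$ in absolute value. Its Hilbert–Schmidt norm is therefore $O(d^{1/2-|J|})$. Lemma 1, applied to its compression to $\mathcal F_0^\perp$, gives

$$\|\mathbb E\,\Phi_J^\perp\Phi_J^{\perp*}\|\le Cd^{-|J|-1}.$$

Write $S_0=S\setminus S_1$. Then

$$\Psi_S=\sum_{J_0\subseteq S_0}\phi_{J_0}\Big[\Phi_\emptyset\sum_{J_1\subseteq S_1}B_{J_1}D_{S\setminus(J_0\cup J_1)}+\sum_{\emptyset\ne J_1\subseteq S_1}\Phi^\perp_{J_1}D_{S\setminus(J_0\cup J_1)}\Big].$$

Multiplication by $\phi_{J_0}$ is bounded and does not involve the heads in $S_1$. Since $(\sum_{i\le m}X_i)(\sum_{i\le m}X_i)^*\preceq m\sum_iX_iX_i^*$, we can treat the terms separately.

The first inner sum vanishes when $J_0=S_0$, by Eq. (3). Otherwise, each product in it involves at least $|S_1|+1$ heads, and Eq. (4) gives the required bound.

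In the second inner sum, the matrix $D$ is independent of the heads in $J_1$. Averaging over these heads gives $Cd^{-|J_1|-1}\|D\|^2$. By Eq. (4), $\|D\|^2$ supplies the remaining factor $d^{-|S_1\setminus J_1|}$. ∎

### B.2 The Gram matrix

Let $\Psi$ be the block row formed by all the $\Psi_S$, and let $G=\Psi^*\Psi$. Let $G'$ be the principal submatrix indexed by $|S|<L$.

**Lemma 5.** *Let $L\ge2$, fix $1<\gamma<1+1/(L-1)$, and suppose $d\le H\le d^\gamma$. There is $c>0$ such that, for every sufficiently large fixed $q$,*

$$\|G-I\|_q\le C(\eta+\sqrt\eta+d^{-c}),\qquad\|G'-I\|_q\le Cd^{-c}.$$

*Proof.* The *type* of $S$ is its set of layers together with its labels. Fix two types and a set of layers common to both. Keep only the blocks $(S,S')$ of $G-I$ of these types for which $S$ and $S'$ use the same head in exactly those layers. This splits $G-I$ into a bounded number of pieces.

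Each piece is block diagonal over the choice of the shared heads, with identically distributed diagonal blocks $X$. Passing from $\|X\|_q$ to the whole piece costs at most $H^{L/q}$. It costs nothing if no layer is shared.

Let $k,k'$ count the unshared heads of $S,S'$. After transposing, assume $k\ge k'$. If $k=0$, Lemma 4(i) gives $\|X\|_q^2\le C/d$.

Otherwise, color each head red or blue with an independent fair coin. Let $\Psi_{\rm r}$ collect the row features whose unshared heads are all red. Let $\Psi_{\rm b}$ collect the column features whose unshared heads are all blue. Then $X$ is $2^{k+k'}$ times the average over colorings of $\Psi_{\rm r}^*\Psi_{\rm b}$, padded with zeros. For a fixed coloring,

$$\|\Psi_{\rm r}^*\Psi_{\rm b}\|^2=\Big\|\sum_{S\text{ red}}Y_S\Big\|,\qquad Y_S=\Psi_{\rm b}^*\Psi_S\Psi_S^*\Psi_{\rm b}.$$

Apply Lemma 3 with exponent $q/2$ to the $k$ red heads. For the term with no averaging, Lemma 4(i) gives

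$$\|Y_S\|_{q/2}\le CH^{k'}d^{-k-k'}.$$

If $j\ge1$ red heads are averaged, use $\|\Psi_{\rm b}\|^2\le\|G\|$, Lemma 4(ii) and Hölder's inequality. This gives the bound $C\|G\|_q\,d^{-j-1}$. With $\lambda=H^{2/q}\log d$, we obtain

$$\|X\|_q^2\le C\lambda^kH^{k'}d^{-k-k'}+C\|G\|_q\sum_{j=1}^k\lambda^{k-j}H^jd^{-j-1}.$$

The summand $j=L$ equals $\eta$. It has no factor $\lambda$, and it occurs only when no layer is shared. Put $c_0=1-(\gamma-1)(L-1)>0$. The other terms satisfy

$$H^jd^{-j-1}\le d^{-c_0}\quad(j<L),\qquad H^{k'}d^{-k-k'}\le(H/d^2)^k\le d^{-c_0}.$$

For large $q$, they absorb the powers of $\lambda$ and $H^{1/q}$. Hence

$$\|G-I\|_q^2\le C(\eta+d^{-c_0/2})(1+\|G-I\|_q).$$

The left side is finite because all features are bounded. Solving this inequality proves the first claim with $c=c_0/4$. For $G'$, the same argument applies and the term $j=L$ is absent. ∎

### B.3 Proof of Result 1(a)

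It suffices to show that $\mathbb E\|\Pi_{\mathcal V}g\|^2\le C\eta$ for unit vectors $g\perp\mathcal F_0$. Adding heads enlarges $\mathcal F$, so we may assume $H\ge d$. We may also assume $\eta\le1$.

For $L=1$, the operator $\mathbb E\,\Pi_{\mathcal V}$ commutes with rotations and has trace at most $CHd$. Lemma 1 bounds its compression to $\mathcal F_0^\perp$ by $CH/d^2$.

For $L\ge2$, apply Lemma 5 with $\gamma=1+1/L$ and $q\ge\max(2,1/c)$. Since $\eta\ge1/d$, Markov's inequality gives $\Pr(\|G-I\|>1/2)\le C\eta$. Outside this event,

$$\|\Pi_{\mathcal V}g\|^2=\langle\Psi^*g,G^{-1}\Psi^*g\rangle\le2\|\Psi^*g\|^2.$$

Finally, $\Psi_\emptyset^*g=0$, and Lemma 4(ii) with $S_1=S$ gives

$$\mathbb E\|\Psi^*g\|^2\le C\sum_{k=1}^LH^kd^{-k-1}\le C\eta.\qquad∎$$

## C Derivation of the lower bound at arbitrary depth

Let $m=HL$ and $z=(z_1,\dots,z_m)$. Every element of $\mathcal F+\mathcal F_0$ has the form $\mathbf x^\top F(z)$, with $F$ bounded and continuous. It suffices to bound the projection onto this space of an odd unit vector $g\perp\mathcal F_0$.

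For $\tau<1$, set $y=\tau z+\sqrt{1-\tau^2}\,\varepsilon$, with independent standard Gaussian noise $\varepsilon$. Let $\mu$ be the conditional law of $x$ given $(y,W)$. Let $\Pi_\mu$ project onto the linear functions in $L^2(\mu)$. Replace $F(z)$ by $F(y)$ in the identity $\|\Pi g\|^2=\max_f(2\langle g,f\rangle-\|f\|^2)$. Continuity and Fatou's lemma give

$$\mathbb E\|\Pi_{\mathcal F+\mathcal F_0}g\|^2\le\liminf_{\tau\uparrow1}\mathbb E\|\Pi_\mu g\|_{L^2(\mu)}^2.$$

The left side is unchanged when $g$ is rotated, so we may average the right side over rotations $O$ before taking the limit. Put $\mathcal G(x,x')=\mathbb E_O\,g(Ox)g(Ox')$. Since $\Pi_\mu$ has rank at most $nd$,

$$\mathbb E_O\|\Pi_\mu(g\circ O)\|_{L^2(\mu)}^2\le\sqrt{nd}\,\Big(\iint\mathcal G^2\,d\mu\,d\mu\Big)^{1/2}.$$

We have $|\mathcal G|\le1$. As an operator, $\mathcal G$ has trace one, so Lemma 1 gives $\mathbb E\,\mathcal G(x,x')^2\le Cd^{-3}$ for independent inputs.

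Let $\mathbb E_0$ denote expectation when $y$ is standard Gaussian and independent of $W$. Let $\Lambda_x$ be the density of $y$ given $(x,W)$, relative to the standard Gaussian. The true law of $(y,W)$ has density $Z=\mathbb E_x\Lambda_x$, and $\mu$ has density $\Lambda_x/Z$. The factors $Z$ cancel, and Jensen's inequality gives

$$\mathbb E\Big(\iint\mathcal G^2\,d\mu\,d\mu\Big)^{1/2}\le\Big(\mathbb E_{x,x'}\,\mathcal G^2\;\mathbb E_0[\Lambda_x\Lambda_{x'}]\Big)^{1/2}.$$

By Mehler's formula, each head contributes $\sum_j\tau^{2j}\operatorname{tr}\operatorname{Sym}^j(\rho\otimes\rho)$ to $\mathbb E_0[\Lambda_x\Lambda_{x'}]$. Therefore

$$\mathbb E_0[\Lambda_x\Lambda_{x'}]=\det(I-\tau^2\rho\otimes\rho)^{-m}\le\det(I-\rho^\top\rho)^{-mn^2}.$$

The last expression has bounded third moment. Indeed, $3mn^2\le d/4$, and $\int\det(I-\rho^\top\rho)^s\,d\rho$ is of order $s^{-n^2/2}$ for large $s$. Hölder's inequality with exponents $3/2$ and $3$ now gives

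$$\mathbb E_{x,x'}\,\mathcal G^2\,\mathbb E_0[\Lambda_x\Lambda_{x'}]\le Cd^{-2}.$$

The expected squared projection is thus at most $Cd^{-1/2}$, which proves Result 1(b). ∎

## D Derivation of the constructions

From here on we use simplex inputs. Then $RR^\top=I$, $x^\top x/d=I_\circ$, and $xx^\top/d=QQ^\top=:\Gamma$. Write $R_t$ for the columns of $R$.

For $p\perp\mathbf 1$, we have $\mathbb E(v^\top xp)^2=\|p\|^2$. The matrix $z^*=Q^\top W^*Q$ is independent of $Q$.

### D.1 Proof of Result 2

Let $\sigma$ be a column of $\omega(z)$. By permutation symmetry, $\mathbb E[\operatorname{diag}\sigma-\sigma\sigma^\top]$ is a positive multiple of $I_\circ$. Gaussian integration by parts then gives $\mathbb E[\omega_{st}(z)z]=\kappa R_sR_t^\top$, that is,

$$\mathbb E_W[\Omega_{st}W]=\kappa\,\frac{x_sx_t^\top}d,\qquad\kappa=\frac\beta n\,\mathbb E\big(1-\|\sigma\|^2\big)>0.\tag{5}$$

Fix $x$. With the weights (1), layer $\ell$ acts on $Z\in\mathbb R^{d\times T}$ by

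$$\mathcal M_\ell Z=\frac1{\kappa H}\sum_hW^{(\ell)h}Z\,\Omega^{(\ell)h}.$$

By Eq. (5), its mean is $\mathcal SZ=xZ^\top x/d$. Direct computation gives

$$\mathcal S^2Z=\Gamma ZI_\circ,\qquad\mathcal S^3=\mathcal S,\qquad\|\mathcal S^j\|_{\rm HS}^2=n^2\quad(j\ge1).$$

With our choice of $A$, we get $v^\top\mathcal S^L(Ax)e=g_{\rm lin}$. The layers are independent, so the mean of $f^\circ$ over the frozen heads is $g_{\rm lin}$.

Put $\mathcal N_\ell=\mathcal M_\ell-\mathcal S$ and $\nu=T/(\kappa^2H)$. Since $\|\Omega\|_F^2\le T$,

$$\mathbb E\langle Z',\mathcal N_\ell Z\rangle^2\le\nu\|Z\|_F^2\|Z'\|_F^2.$$

Hence $\mathbb E\|\mathcal A\mathcal N_\ell\mathcal B\|_{\rm HS}^2\le\nu\|\mathcal A\|_{\rm HS}^2\|\mathcal B\|_{\rm HS}^2$ for all fixed operators $\mathcal A,\mathcal B$.

Expand $\mathcal E=\mathcal M_L\cdots\mathcal M_1-\mathcal S^L$ over the nonempty sets of layers at which $\mathcal N_\ell$ is chosen. Different terms are orthogonal. A term with $j$ noise factors has mean square at most $\nu^j$ times a product over its $j+1$ gaps. An empty gap contributes $dT$, and a nonempty gap contributes $n^2$.

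Recall that $\theta=\nu dT$. The term consisting only of noise contributes at most $dT\theta^L$. For each other term, start from $n^2$ and multiply by

- $\theta^j$ for a run of $j$ noise factors at either end;
- $\theta^jn^2/(dT)$ for a run of $j$ noise factors in the interior.

For $\theta\le1/2$ and $L\le d$, summing over the runs gives

$$\mathbb E\|\mathcal E\|_{\rm HS}^2\le dT\theta^L+n^2\Big[(1-\theta)^{-2}\big(1+2\theta T/d\big)^L-1\Big]\le C(\theta+d\theta^L).\tag{6}$$

For fixed $L$ and any $H\ge d$, the same expansion gives $\mathbb E\|\mathcal E\|_{\rm HS}^2\le C(1+1/\eta)$.

Now $f^\circ-g_{\rm lin}=\langle\mathcal E^*(ve^\top),Ax\rangle$, and $AQ$ is standard Gaussian. Therefore

$$\mathbb E\|f^\circ-g_{\rm lin}\|^2\le d\,\mathbb E\|\mathcal E^*(ve^\top)\|_F^2\le\mathbb E\|\mathcal E\|_{\rm HS}^2.$$

The last step averages $v$ over an orthonormal basis, which is allowed by rotation invariance. This proves (b).

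For the lower bound in (a), Eq. (5) and the unbiasedness of $f^\circ$ give

$$\mathbb E\langle f^\circ,g_{\rm lin}\rangle=n^2/T,\qquad\mathbb E\langle f^\circ,g_{\rm soft}\rangle=\kappa n^2/T.$$

By Cauchy–Schwarz, for either target,

$$\mathbb E\|\Pi_{\mathcal F}g\|^2\ge\frac{(\mathbb E\langle f^\circ,g\rangle)^2}{\mathbb E\|f^\circ\|^2}\ge c\min\{1,\eta\}.$$

For the upper bound, note that $\sum_sx_s=0$. Both targets can therefore be written as $\sum_s(v^\top x_s)\psi_s(z^*)$ with centered $\psi_s$. Lemma 2 gives $\mathbb E\|\Pi_{\mathcal F_0}g\|^2\le C/d$. Apply Result 1(a) conditionally on $W^*$. ∎

### D.2 Proof of Result 3

Let $\omega_j$ be the Hermite component of $\omega$ of degree $j$, and set

$$\delta_k=\sum_{j>k}\mathbb E\|\omega_j(z)e\|^2.$$

These constants decrease to zero. They are positive because a bounded nonconstant function is not a polynomial.

(a) Consider the operator (1) on $r$ consecutive layers. View it as a $d\times d$ array of $T\times T$ matrices $\hat\Gamma_{ii'}$. Each of these matrices is a linear combination of products of attention matrices, with coefficients independent of $x$. Since $r$ is even, Eq. (6) gives, uniformly in $x$,

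$$\sum_{i,i'}\mathbb E\|\hat\Gamma_{ii'}-\Gamma_{ii'}I_\circ\|_F^2\to0.$$

A single layer also provides the matrix $(\kappa H)^{-1}\sum_h\operatorname{tr}(W^h)\,\Omega^h$. By Eq. (5), its mean is $I_\circ$, and its variance is $O(d/H)$.

For $1\le j\le k$, split the first $L-1$ layers into $2j$ groups of $r$ layers, followed by single layers of the second kind. Multiply the resulting matrices in order. By independence and telescoping, we obtain an array that differs from $\Gamma^{\otimes2j}\otimes I_\circ$ by $o(1)$ in total mean square.

Contract this array with $({:}W^{\otimes j}{:})\otimes({:}W^{*\otimes j}{:})/j!$, where $W=W^{(L)h}$. Call the resulting $T\times T$ matrix $X_{j,h}$. Each Wick tensor has second-moment operator of norm at most $j!$, and both are independent of the array. Hence

$$X_{j,h}=\frac1{j!}\big\langle{:}z_h^{\otimes j}{:},\,{:}z^{*\otimes j}{:}\big\rangle I_\circ+o(1)$$

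in mean square, uniformly in $x$ and $h$. The scalar on the right is the reproducing kernel of Hermite degree $j$. The function

$$f=v^\top x\,\frac1H\sum_h\sum_{j=1}^kX_{j,h}\,\Omega^{(L)h}e$$

belongs to $\mathcal F$. By the law of large numbers over $h$, it differs from $v^\top x\sum_{j\le k}\omega_j(z^*)e$ by $o(1)$ in mean square. Here we used $xI_\circ=x$ and $x\omega_0=0$. The mean squared distance from this last function to $g_{\rm soft}$ is $\delta_k$.

(b) Let $g_>$ be the part of $g_{\rm soft}$ of Hermite degree above $k$ in $W^*$. By Eq. (2), its covariance operator has Hilbert–Schmidt norm $O(d^{-k-1})$. The space $\mathcal F$ is independent of $W^*$ and has dimension at most $d^k$. Orthogonality of Hermite degrees gives

$$\mathbb E\operatorname{dist}(g_{\rm soft},\mathcal F)^2\ge\mathbb E\|g_>\|^2-\mathbb E\|\Pi_{\mathcal F}g_>\|^2\ge\delta_k-C/d.\qquad∎$$

## E Derivation of the learning separation

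Write $g=g_{\rm lin}$. All moments of $g(x)$ are bounded uniformly in $d$.

### E.1 Finite width

We use a standard PAC-Bayesian argument [24]. Let $p_0$ be the prior, and let $p_1$ be a Gaussian centered at the weights (1), with variance $d^{-C_0}$ in each coordinate. There are $O(Hd^2)$ weights, and those in Eq. (1) have mean squared norm $O(d^3)$. Hence

$$\mathbb E\,\mathrm{KL}(p_1\|p_0)=O(Hd^2\log d)=o(P).$$

The output is multilinear in the $L+2$ layers of weights, with polynomially bounded coefficients. For large $C_0$, Result 2(b) therefore gives $\mathbb E\,\mathbb E_{p_1}\|f-g\|^2\to0$.

Let $\hat{\mathcal R}$ be the mean squared training error. The posterior minimizes $\frac P{2\mathcal T}\mathbb E_p\hat{\mathcal R}+\mathrm{KL}(p\|p_0)$. Comparing it with $p_1$ gives

$$\mathbb E\,\mathbb E_p\hat{\mathcal R}\to0,\qquad\mathbb E\,\mathrm{KL}(p\|p_0)=o(P).$$

Let $\mathcal R=\mathbb E_x\min\{1,(f-g)^2\}$. Since $e^{-u}\le1-u/2$ on $[0,1]$, every fixed $f$ satisfies $\mathbb E_{\rm data}\exp\{P(\mathcal R/2-\hat{\mathcal R})\}\le1$. The Donsker–Varadhan inequality yields

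$$\tfrac12\,\mathbb E\,\mathbb E_p\mathcal R\le\mathbb E\,\mathbb E_p\hat{\mathcal R}+\mathbb E\,\mathrm{KL}(p\|p_0)/P\to0.$$

This proves the claim for samples. The claim for the median follows by Markov's inequality. ∎

### E.2 The GP limit

**Conditioning of the kernel.** We claim that, on $P$ or $P+1$ inputs,

$$K+\mathcal TI\succeq c(1+\mathcal T)I\tag{7}$$

except with probability smaller than every power of $1/d$. This is immediate for fixed $\mathcal T>0$.

In the other case, subtract from each attention matrix its average over the heads of its layer. This is an orthogonal projection on the path index, so the resulting kernel satisfies $\tilde K\preceq K$. Its entries are

$$\tilde K(x,x')=\operatorname{vec}(R^\top\rho R)^\top\,\hat\Sigma_1\cdots\hat\Sigma_L\,(e\otimes e),$$

where $\hat\Sigma_\ell$ is the empirical covariance, over the heads of layer $\ell$, between $\Omega(x)$ and $\Omega(x')$.

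By Hoeffding's inequality, all these covariances are within $C\log d/\sqrt H$ of their population values, with the required probability. For distinct inputs we also have $\|\rho\|\le\log d/\sqrt d$ with this probability. By Eq. (2) and $H\le d^2$, the off-diagonal entries are at most

$$C(\log d)^{2L+1}(dH^L)^{-1/2}=o(d^{-L/2-1}).$$

The diagonal entries converge uniformly to $\mathbb E\|R\prod_\ell(\omega(z_\ell)-\mathbb E\omega)e\|^2$. This constant is positive. Indeed, multiplying the vector inside by $\prod_\ell\operatorname{tr}z_\ell$ and averaging gives $\kappa^LRe\ne0$. Gershgorin's theorem now proves Eq. (7).

**Size of the predictor.** We have $K(x,x)\le1$. On the event (7), write $\hat f=\sum_\pi w_\pi^\top\xi^\pi$ with the coefficients of kernel regression. Then

$$dH^L\sum_\pi\|w_\pi\|^2=Y^\top(K+\mathcal TI)^{-1}K(K+\mathcal TI)^{-1}Y\le C\|Y\|^2.\tag{8}$$

In particular, $\hat f(x)^2\le C\|Y\|^2$ for every $x$.

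On $P+1$ examples, the leave-one-out residual at example $\mu$ is

$$\frac{[(K+\mathcal TI)^{-1}Y]_\mu}{[(K+\mathcal TI)^{-1}]_{\mu\mu}}.$$

The denominator is at least $1/(1+\mathcal T)$. Under Eq. (7), the squared residuals therefore sum to at most $C\|Y\|^2$. By exchangeability, the mean squared test error on this event is bounded. The event that Eq. (7) holds for the training set but fails after adding the test point contributes $o(1)$, by the pointwise bound above. Thus $\|\hat f\|$ is bounded in probability.

**Correlation with the target.** Let $\mathcal V'$ be spanned by the ranges of the $\Psi_S$ with $|S|<L$. Lemma 5 for $G'$, Lemma 4(ii) and $\mathbb E\|\Pi_{\mathcal F_0}g\|^2\le C/d$ show, as in Appendix B.3, that $\|\Pi_{\mathcal V'}g\|\to0$ in probability.

Expanding each attention matrix in the basis $1,\phi_1,\dots,\phi_p$ gives

$$\hat f=f'+\sum_{|S|=L}\Psi_Su_S,\qquad f'\in\mathcal V',\qquad\sum_S\|u_S\|^2\le C\sum_\pi\|w_\pi\|^2.$$

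Splitting $g$ into its components in $\mathcal V'$ and orthogonal to it, we obtain

$$|\langle\hat f,g\rangle|\le\|\hat f\|\,\|\Pi_{\mathcal V'}g\|+C\|G\|^{1/2}\Big(\sum_\pi\|w_\pi\|^2\Big)^{1/2}\|g\|.$$

The first term tends to zero. By Lemma 5, $\|G\|=O(\eta)$ in probability. By Eq. (8), the square of the second term is of order

$$\frac{\eta P}{dH^L}=\frac P{d^{L+2}}\to0.$$

Finally, suppose that $\hat f(x)-g(x)\to0$ in probability. The bound on $\|\hat f\|$ and the fourth moment of $g$ would give $\langle\hat f-g,g\rangle\to0$ in probability. Then $\|g\|\to0$ in probability, which contradicts $\mathbb E\|g\|^2=n^2/T$ and uniform integrability. ∎
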